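\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}

\title{Bounding Real-World Error by Cross-Dataset Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-dataset learnability scores a kernel machine trained on real data by testing it on an idealized measure that shares the symmetries of the kernel. We ask how much this score can flatter the model. For kernels with a transitive symmetry and Gaussian process targets, we show that a cross-dataset error $\eps$ forces the test error on the data distribution to be at most $\eps\log(1/\eps)/(1-\eps)$. The bound contains no density ratio, and it holds for every data distribution, sample size, dimension and ridge, including zero ridge. At a small ridge $\sigma^2$, the largest possible ratio of the two errors is $\log(1/\sigma^2)$ to leading order, where the existing analysis gives $1/\sigma^2$. Linear regression attains both logarithms with their leading constant, although the equivalent kernel approximation predicts no loss at all.
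\end{abstract}

\section{Introduction}

Wide neural networks can often be described by kernel ridge regression (KRR) or Gaussian process (GP) regression \citep{lee,jacot}. Their generalization is then governed by the spectrum of the kernel on the data distribution $p$ \citep{canatar_spectral,simon}. This spectrum is rarely available. The spectrum on a symmetric measure $q$, such as the uniform measure on the hypersphere, can be found by representation theory.

\citet{lavie} exploit this contrast by training on $p$ and testing on $q$. The resulting \emph{cross-dataset learnability} records how much of each eigenfunction of $q$ the model has recovered. They bound it using the symmetric spectrum, and they observe that it tracks ordinary learnability on whitened image datasets. To relate it to the test error on $p$, they appeal to the density ratio $p/q$. For data on a low-dimensional manifold, however, this ratio does not exist.

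The test on $q$ can clearly be too harsh: if $p$ is a point mass, the model does well on $p$ while learning almost nothing about $q$. Here we ask whether it can be too lenient. \emph{Can a model trained on $p$ do well on the symmetric measure and badly on $p$ itself?} This is conceivable, since a set that is negligible for $q$ may carry all of $p$. We find that it does happen, but only by a logarithmic factor, and we determine that factor with its sharp leading constant. The reason is entropic. To leave errors where $p$ is heavy, the training set must miss those places, and the unlikeliness of doing so can be bounded through the cross-dataset learnabilities alone.

\textbf{The contributions of this paper are}:
\begin{itemize}
\itemsep0em
\item A mode-by-mode bound on the test error in terms of cross-dataset learnabilities, with no assumption on $p$ (Theorem~\ref{thm:main}).
\item A bound of $(1+o(1))\log(1/\sigma^2)$ on the ratio of test error to cross-dataset error (Theorem~\ref{thm:ridge}).
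\item A version for targets drawn from one eigenspace, such as random harmonics of a given degree (Theorem~\ref{thm:block}).
\item Examples that match the first two bounds up to doubly logarithmic terms (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Related Works}

\emph{Distribution shift in kernel regression.} \citet{ma} obtain optimal rates under covariate shift when the density ratio, or its second moment, is bounded. \citet{canatar_ood} give a replica formula for arbitrary training and test distributions and show that a shift can help or hurt. Our bounds need no density ratio and hold at finite sample size. The effect they capture is absent from effective-ridge approximations (Section~\ref{sec:ek}).

\emph{Learning curves \& distribution-free bounds.} \citet{opper} and \citet{trecate} bound GP learning curves from below and above, and \citet{sollich} test such bounds on discrete input distributions related to our examples. The closest result we know is Lemma~2 of \citet{mourtada}. Combined with symmetry, it bounds the ratio of our two errors by $1+\sigma^{-2}$, and it gives nothing at zero ridge. Analyses based on matrix concentration \citep{cohen,bach} tolerate a small ridge, but lose the logarithm of an effective dimension. Our logarithms involve only the error or the ridge.

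\emph{Matrix inequalities \& information.} We combine Lieb's theorem, as used by \citet{tropp}, with the Gibbs variational inequality. This is a matrix analogue of the information-theoretic generalization bounds of \citet{russo} and \citet{xu}. The step particular to our setting is to rescale each eigenspace by its own cross-dataset learnability. The conservation law of \citet{simon} then removes both the sample size and the dimension from the bound.

\section{Cross-Dataset Error and Test Error}
\label{sec:setting}

Let a compact group act continuously and transitively on a compact metric space, and let $q$ be the invariant probability measure. Let $k$ be a continuous positive semidefinite kernel that is invariant under the group, normalized by $k(x,x)=1$. Examples include the kernels of fully connected networks on the hypersphere or hypercube, and stationary kernels on the torus.

Decompose the eigenspaces of $k$ on $q$ with positive eigenvalue into mutually orthogonal invariant subspaces, which we call \emph{blocks}. A block $R$ has eigenvalue $\lambda_R$, dimension $N_R$, an orthonormal basis $\{\phi_i\}_{i\in R}$, and \emph{weight} $a_R=\lambda_RN_R$. By Mercer's theorem,
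\begin{equation}
k(x,x')=\langle z(x),z(x')\rangle,\qquad z(x)=\big(\sqrt{\lambda_i}\,\phi_i(x)\big)_i .
\end{equation}
The function $\sum_{i\in R}\phi_i(x)^2$ is invariant, hence constant. With $\Pi_R$ the projection on the coordinates in $R$, this gives
\begin{equation}
|\Pi_Rz(x)|^2=a_R\quad\text{for every }x,\qquad \sum_Ra_R=1.
\label{eq:addition}
\end{equation}
Our proofs use symmetry only through Eq.~\eqref{eq:addition}.

The dataset $D$ has $P\ge1$ inputs $x_\mu$, drawn i.i.d.\ from an arbitrary distribution $p$. Let $\Phi$ have columns $z_\mu=z(x_\mu)$, and put $K=\Phi^\top\Phi$, $S=\Phi\Phi^\top$ and $\Sigma=\E_{x\sim p}[zz^\top]$. For a target $y=\langle\theta,z\rangle$, the KRR predictor with ridge $\sigma^2$ satisfies $y-\hat f_D=\langle C_D\theta,z\rangle$, where
\begin{equation}
C_D=I-\Phi(K+\sigma^2I)^{-1}\Phi^\top=\sigma^2(\sigma^2I+S)^{-1}.
\label{eq:C}
\end{equation}
Zero ridge means the limit $\sigma\to0$, in which $C_D$ is the orthogonal projection on $\ker S$. For the target $y=\phi_i$, the cross-dataset learnability of \citet{lavie} is
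\begin{equation}
\mathcal L_i^{D,q}=\E_{x\sim q}[\phi_i(x)\hat f_D(x)]=1-[C_D]_{ii}\in[0,1].
\end{equation}
We write its average over a block and over datasets as
\begin{equation}
\mathcal L_R=\frac1{N_R}\sum_{i\in R}\E_D\,\mathcal L_i^{D,q},\qquad \eps_R=1-\mathcal L_R .
\end{equation}

Now draw the target from the GP with covariance $k$, and add independent label noise of variance $\sigma^2$. The mean squared error at $x$ is the posterior variance $v_D(x)=z(x)^\top C_Dz(x)$. We compare
\begin{equation}
\underbrace{E_p=\E_D\,\E_{x\sim p}\,v_D(x)}_{\text{Test error}}
\qquad\text{with}\qquad
\underbrace{E_q=\E_D\,\E_{x\sim q}\,v_D(x)=\sum_Ra_R\,\eps_R}_{\text{Cross-dataset error}} .
\end{equation}
In both, the model is trained on $p$. A bound on $E_p$ also applies to a fixed target $y=\langle\theta,z\rangle$ with noiseless labels: since $C_D^2\preceq C_D$, its expected test error is at most $|\theta|^2E_p$.

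\subsection{What the Equivalent Kernel Predicts}
\label{sec:ek}

The equivalent kernel (EK) approximation replaces $\E\,C_D$ by $\kappa(\kappa I+\Sigma)^{-1}$, where $\kappa$ is $\sigma^2/P$ or an effective version of it. By Eq.~\eqref{eq:addition}, $N_R^{-1}\tr\Pi_R\Sigma=\lambda_R$ for every $p$. Jensen's inequality in each block then gives
\begin{equation}
E_p^{\rm EK}\le\sum_Ra_R\frac{\kappa}{\kappa+\lambda_R}\le E_q^{\rm EK}.
\label{eq:ek}
\end{equation}
Whatever the effective ridge, the approximation says that the test on $q$ is never lenient.

For $\kappa=\sigma^2/P$, \citet[Lemma~2]{mourtada} prove $E_p\le(1+\sigma^{-2})E_p^{\rm EK}$, and operator convexity of the inverse gives $E_q^{\rm EK}\le E_q$. Hence
\begin{equation}
E_p\le(1+\sigma^{-2})E_q .
\label{eq:known}
\end{equation}
This confirms the prediction at large ridge and leaves it open at small ridge.

\subsection{Density Ratios and Single Targets}
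\label{sec:ratios}

For a fixed target, Proposition~2.1 of \citet{lavie} asserts that $\bar J^{-1}\MSE_q\le\MSE_p\le\bar I\MSE_q$, where $\bar I=\E_p[p/q]$ and $\bar J=\E_q[q/p]$. These inequalities hold with suprema of the ratios, but not with expectations.

To see this, take $k(x,x')=\delta_{xx'}$ on $\{1,\dots,N\}$ and the eigenfunction $y=\sqrt N\,\mathbf 1_{\{1\}}$, with $p$ uniform away from the point $1$. A dataset that avoids this point gives $\hat f_D=0$, so $\MSE_q=1$ and $\MSE_p=Np(1)$. If $p(1)=N^{-1/2}$, then $\bar I\le2$ and $\MSE_p=\sqrt N$. If $p(1)=N^{-2}$, then $\bar J\le2$ and $\MSE_p=1/N$. In both cases such datasets are typical when $P\ll\sqrt N$.

Their main theorem does not rely on that proposition. The example does explain why we average over targets: a single target can be concentrated exactly where $p$ and $q$ differ.

\section{A Distribution-Free Bound on the Test Error}
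\label{sec:results}

Define, with $\psi(0)=0$ and $\psi(1)=1$,
\begin{equation}
\psi(\eps)=\frac{\eps\log(1/\eps)}{1-\eps}=\int_0^1\frac{\eps}{s+(1-s)\eps}\,ds .
\end{equation}
The integral shows that $\psi$ is continuous, increasing and concave on $[0,1]$.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setting}, for every distribution $p$, sample size $P$ and ridge $\sigma^2\ge0$,
\begin{equation}
E_p\;\le\;\sum_R\underbrace{a_R\,(1-\mathcal L_R)}_{\text{Cross-dataset error}}\;
\underbrace{\frac1{\mathcal L_R}\log\frac1{1-\mathcal L_R}}_{\text{Cost of testing on }p}
\;=\;\sum_Ra_R\,\psi(\eps_R)\;\le\;\psi(E_q).
\label{eq:main}
\end{equation}
The proof appears in Appendix~\ref{app:main}.
\end{theorem}

The data distribution enters the bound only through the cross-dataset learnabilities. A block that is barely learned has a cost close to $1$, and a block that is learned up to $\eps$ has a cost close to $\log(1/\eps)$. Nothing else about the kernel or the data is needed, and $p$ may be singular with respect to $q$.

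Since $\psi$ is increasing and at most $1$, the theorem can be read as a statement on sample complexity.

\begin{corollary}
Suppose that $P$ samples from $p$ give $\mathcal L_R\ge1-\eps$ for a family of blocks of total weight $1-\tau$. Then the same number of samples gives $E_p\le\psi(\eps)+\tau$.
\end{corollary}

At a positive ridge the cost stops growing as the error decreases.

\begin{theorem}
\label{thm:ridge}
Let $\sigma^2>0$ and $\ell=\log(1+\sigma^{-2})$. For every $p$ and $P$,
\begin{equation}
E_p\le\big(\ell+2\log(\ell+5)+4\big)\,E_q .
\end{equation}
The proof appears in Appendix~\ref{app:ridge}.
\end{theorem}

The factor in Eq.~\eqref{eq:known} is $e^{\ell}$. At $\sigma^2=10^{-6}$, for instance, it is about $10^6$, while the new factor is below $24$.

\subsection{One Eigenspace at a Time}

In high dimension most blocks remain unlearned, so $E_q$ can stay large while the low-degree features are learned well. The experiments of \citet{lavie} probe such features with random harmonics of a single degree. Accordingly, let $\MSE_p(R)$ be the expected test error on $p$ for a uniformly random target of unit $L^2(q)$ norm in the block $R$, with noiseless labels. The regression still uses the full kernel.

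\begin{theorem}
\label{thm:block}
For every $p$, $P$, $\sigma^2\ge0$ and block $R$,
\begin{equation}
\MSE_p(R)\le\frac4{a_R}\,\eps_R\log\frac e{\eps_R}.
\end{equation}
The proof appears in Appendix~\ref{app:block}.
\end{theorem}

For a fixed dot-product kernel $\sum_nc_n(x\cdot x')^n$ on $\mathbb S^{d-1}$, the weight of the degree-$n$ harmonics tends to $c_n$ as $d\to\infty$. When $c_n>0$, the prefactor therefore stays bounded as the dimension grows. Once a degree is learned in the cross-dataset sense, its typical features are learned on the data distribution too, whether or not the data has been whitened.

\section{Vignettes}
\label{sec:vignettes}

The first example shows that the logarithms cannot be removed. The second shows what can happen when the symmetry is not transitive.

\subsection{Rare Clusters \& Linear Regression}

Take $k(x,x')=x\cdot x'$ on $\mathbb S^{d-1}$, which has a single block. Let the data consist of $m$ tight clusters around orthogonal directions, and draw $P=bm$ samples. A fraction $e^{-b}$ of the clusters is missed, and the model knows almost nothing about them, so $E_p$ is at least about $e^{-b}$.

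Meanwhile, small differences within the visited clusters reveal many other directions, which matter little to $p$ but count fully for $q$. If $d\approx(b+e^{-b})m$, essentially all of these directions are learned. The unlearned fraction of the space is then about $e^{-b}/b$ for large $b$, so the test on $q$ is lenient by a factor $b$.

To state this precisely, let $\Psi(\eps)$ be the supremum of $E_p$ over all instances of Section~\ref{sec:setting} with $E_q\le\eps$. Let $A(\sigma)$ be the supremum of $E_p/E_q$ over all instances with ridge $\sigma^2$.

\begin{proposition}
\label{prop:sharp}
For $0<\eps<1$ and $L=\log(1/\eps)$,
\begin{equation}
\frac{\eps}{1-\eps}\big(L-\log(1+L)\big)\le\Psi(\eps)\le\frac{\eps}{1-\eps}\,L .
\label{eq:sharp1}
\end{equation}
For $\ell=\log(1+\sigma^{-2})\ge15$,
\begin{equation}
\ell-4\log\ell-4\le A(\sigma)\le\ell+2\log(\ell+5)+4 .
\label{eq:sharp2}
\end{equation}
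Both lower bounds hold already for the linear kernel. The proof appears in Appendix~\ref{app:sharp}.
\end{proposition}

Thus $\Psi(\eps)\sim\eps\log(1/\eps)$ as $\eps\to0$ and $A(\sigma)\sim\log(1/\sigma^2)$ as $\sigma\to0$, and the prediction in Eq.~\eqref{eq:ek} fails by an unbounded factor. For the ridgeless linear kernel $\MSE_p(R)=E_p$, so the logarithm in Theorem~\ref{thm:block} is needed as well.

The effect does not depend on singular data or on a kernel of finite rank. At fixed $d$, $P$ and $\sigma>0$, both errors are continuous under weak convergence of $p$ and uniform convergence of $k$. The lower bound in Eq.~\eqref{eq:sharp2} therefore persists for smooth positive densities and strictly positive definite kernels.

\subsection{Symmetry Without Transitivity}

Take the ridgeless linear kernel on the points $e_j$ and $N^{-2}e_j$ of $\mathbb R^N$, for $1\le j\le N$. Coordinate permutations preserve the kernel and have two orbits. Let $p$ put mass $N^{-2}$ on $e_1$ and spread the rest evenly over $N^{-2}e_2,\dots,N^{-2}e_N$. Let $q$ be the average of $p$ over permutations, and take $P=N^2$.

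The direction $e_1$ is missed with probability tending to $1/e$, and each other direction is missed with exponentially small probability. The short vectors contribute at most $N^{-4}$ to either error. Hence $E_p\sim e^{-1}N^{-2}$ and $E_q\sim e^{-1}N^{-3}$. The loss is now a power of $1/E_q$, so transitivity cannot simply be dropped.

\section{Outlook}

For a kernel with a transitive symmetry, cross-dataset error can understate the true test error by a logarithmic factor and by no more. Good cross-dataset learnability is therefore evidence of good generalization on any data distribution. The converse, which would carry lower bounds from $q$ to $p$, necessarily requires assumptions on the data.

Several questions remain. We have not closed the doubly logarithmic gaps in Proposition~\ref{prop:sharp}, and we do not know whether the cluster example is exactly extremal. Our bounds are averages over the training set, and a mode-by-mode version for a single realization would be useful. Finally, the permutation symmetry of transformer kernels is not transitive. It would be interesting to know which property of their orbits could take the place of Eq.~\eqref{eq:addition}.

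\appendix

\section{Proof of the Main Theorem}
\label{app:main}

We bound the gap between test error and training error by an entropy of the posterior covariance. At zero ridge the training error vanishes, and the theorem follows. We then absorb a positive ridge into an additional block.

\paragraph{Reduction to finite models.}
A \emph{finite model} is a random vector $z$ in a finite direct sum $\bigoplus_R\mathbb R^{N_R}$ such that $|\Pi_Rz|^2=a_R>0$ almost surely. The weights need not sum to one. Given $P$ independent copies of $z$, define $C_D$ by Eq.~\eqref{eq:C}, and put
\[
\Sigma=\E\,zz^\top,\qquad \eps_R=N_R^{-1}\E\tr\Pi_RC_D,\qquad E_p=\E\tr\Sigma C_D,\qquad E_q=\sum_Ra_R\eps_R .
\]

Keeping finitely many blocks of $k$ gives a finite model with $\sum_Ra_R\le1$. By Eq.~\eqref{eq:addition}, the truncated kernels converge uniformly to $k$. For $\sigma>0$, the first expression in Eq.~\eqref{eq:C} then shows that $v_D(x)$, $[C_D]_{ii}$ and $[C_Dz(x)]_i$ converge to their untruncated values. For the full kernel, these quantities also converge as $\sigma\to0$, because $S$ has finite rank. All are bounded by $1$ in absolute value.

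By dominated convergence, it suffices to prove the first inequality of Theorem~\ref{thm:main}, as well as Theorems~\ref{thm:ridge} and~\ref{thm:block}, for finite models with $\sigma>0$ and $\sum_Ra_R\le1$.

\paragraph{Elementary facts.}
In any finite model with $\sigma>0$ we have $0<\eps_R<1$. Let $T=\sum_RN_R(1-\eps_R)=\E\tr(I-C_D)$ be the total learnability. The matrix $I-C_D$ has rank at most $P$ and norm at most $1$, and $SC_D=\sigma^2(I-C_D)$. By exchangeability,
\begin{equation}
T\le P,\qquad \E\,z_\mu^\top C_Dz_\mu=\sigma^2T/P\quad\text{for each }\mu .
\label{eq:budget}
\end{equation}
The first relation is the conservation law of \citet{simon}. Next, $\tr\Pi_RS=Pa_R$, so Jensen's inequality gives $\eps_R\ge\sigma^2/(\sigma^2+Pa_R/N_R)$. Rearranging, and then summing over blocks,
\begin{equation}
\frac{\sigma^2N_R(1-\eps_R)}P\le a_R\eps_R,\qquad \frac{\sigma^2T}P\le E_q .
\label{eq:train}
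\end{equation}

\paragraph{Matrix inequalities.}
We use the following standard facts about real symmetric matrices \citep{carlen}. The logarithm is operator monotone, and $\tr\exp$ is monotone. The Golden--Thompson inequality states that $\tr e^{H+H'}\le\tr e^He^{H'}$. The Gibbs variational inequality states that, for $B\succ0$,
\begin{equation}
\tr BH\le\tr(B\log B-B)+\tr e^H .
\label{eq:gibbs}
\end{equation}
Finally, Lieb's concavity theorem implies $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$ for fixed $H$ and random $X$ \citep[Corollary~3.3]{tropp}.

If $0\preceq X\preceq I$ and $t>0$, then $\log\E e^{-tX}\preceq\E e^{-tX}-I\preceq-(1-e^{-t})\E X$. Applying Lieb's theorem in turn to $n$ independent copies of $X$ gives
\begin{equation}
\E\tr\exp\Big(H+n(1-e^{-t})\,\E X-t\sum_{\mu=1}^nX_\mu\Big)\le\tr e^H .
\label{eq:tropp}
\end{equation}

\begin{lemma}
\label{lem:entropy}
Consider any finite model with $\sigma>0$. Let $0\le P'<P$, and let $\eps'_R$ be the value of $\eps_R$ for $P'$ samples, so that $\eps'_R=1$ if $P'=0$. For every $t>0$,
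\begin{equation}
(1-e^{-t})E_p\le t\,\frac{\sigma^2T}P+\frac T{P-P'}\sum_Ra_R\frac{\eps_R}{1-\eps_R}\log\frac{\eps'_R}{\eps_R}.
\label{eq:entropy}
\end{equation}
\end{lemma}

\begin{proof}
Define the deterministic matrices
\[
W=\sum_Rw_R\Pi_R\quad\text{with}\quad w_R=\frac{N_R(1-\eps_R)}{a_RT},
\qquad\qquad
\Gamma=\sum_R\log\frac{\eps'_R}{\eps_R}\,\Pi_R .
\]
We have $|W^{1/2}z|^2=\sum_Rw_Ra_R=1$. Hence $X=W^{1/2}zz^\top W^{1/2}$ satisfies $0\preceq X\preceq I$. Write $X_\mu$ for its value at $z_\mu$. Let $D'$ consist of the first $P'$ samples, and set
\[
B=W^{-1/2}C_DW^{-1/2},\qquad B'=W^{-1/2}C_{D'}W^{-1/2},
\]
\[
Y=(P-P')(1-e^{-t})\,\E X-t\sum_{\mu>P'}X_\mu .
\]
Since $\tr BX=z^\top C_Dz$, Eq.~\eqref{eq:budget} gives
\begin{equation}
\E\tr BY=(P-P')\Big[(1-e^{-t})E_p-t\,\frac{\sigma^2T}P\Big].
\label{eq:lhs}
\end{equation}
Apply Eq.~\eqref{eq:gibbs} with $H=\log B'-\Gamma+Y$ to obtain
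\begin{equation}
\tr BY\le\tr B(\log B-\log B')+\tr B\Gamma+\Big[\tr e^{\log B'-\Gamma+Y}-\tr B\Big].
\end{equation}
The first term is nonpositive, because $0\prec B\preceq B'$. For the bracket, condition on $D'$ and use Eq.~\eqref{eq:tropp}, followed by Golden--Thompson:
\[
\E\tr e^{\log B'-\Gamma+Y}\le\E\tr e^{\log B'-\Gamma}\le\E\tr B'e^{-\Gamma}
=\sum_R\frac{N_R\eps'_R}{w_R}\cdot\frac{\eps_R}{\eps'_R}=\E\tr B .
\]
The bracket thus has nonpositive mean, and
\[
\E\tr BY\le\E\tr B\Gamma=\sum_R\frac{N_R\eps_R}{w_R}\log\frac{\eps'_R}{\eps_R}
=T\sum_Ra_R\frac{\eps_R}{1-\eps_R}\log\frac{\eps'_R}{\eps_R}.
\]
Comparing with Eq.~\eqref{eq:lhs} proves the lemma.
\end{proof}

\paragraph{Zero ridge.}
Take $P'=0$ in the lemma and use $T\le P$. This gives $(1-e^{-t})E_p\le t\sigma^2+\sum_Ra_R\psi(\eps_R)$. Letting $\sigma\to0$ and then $t\to\infty$, we find
\begin{equation}
E_p\le\sum_Ra_R\,\psi(\eps_R)\qquad\text{for every finite model at zero ridge.}
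\label{eq:ridgeless}
\end{equation}

\paragraph{Positive ridge.}
Given a finite model $z$ and $\sigma>0$, let $\tilde z=(z,\sigma e_J)$, where $J$ is uniform on $\{1,\dots,M\}$ and independent of $z$. This is a finite model with one more block, of weight $\sigma^2$. Consider it at zero ridge.

As $M\to\infty$, the indices $J$ of the $P$ training points and of an independent test point are all distinct with probability tending to one. On this event the Gram matrix is $K+\sigma^2I$. By Eq.~\eqref{eq:C}, the compression of $\tilde C_D$ to the original coordinates is then $C_D$, and at the test point $\tilde z^\top\tilde C_D\tilde z=z^\top C_Dz+\sigma^2$.

These quantities are bounded uniformly in $M$. Hence $\tilde E_p\to E_p+\sigma^2$, and $\tilde\eps_R\to\eps_R$ for each original block. Apply Eq.~\eqref{eq:ridgeless} to $\tilde z$, use $\psi\le1$ on the new block, and let $M\to\infty$:
\[
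E_p+\sigma^2\le\sum_Ra_R\,\psi(\eps_R)+\sigma^2 .
\]
With the reduction above, this proves the first inequality in Eq.~\eqref{eq:main}. The last one is Jensen's inequality, since $\psi$ is concave and the weights of $k$ sum to one. \qed

\section{Proof of Theorem~\ref{thm:ridge}}
\label{app:ridge}

We apply Lemma~\ref{lem:entropy} with $P'$ a small fraction of $P$. This requires a bound on $\eps'_R/\eps_R$, which comes from operator forms of the bounds of \citet{trecate} and \citet{opper}. Work in a finite model with $\sum_Ra_R\le1$, so that $|z|\le1$ and $\Sigma\preceq I$.

For every vector $u$,
\[
u^\top C_{D'}u=\min_\alpha\Big\{\Big|u-\sum_{\mu\le P'}\alpha_\mu z_\mu\Big|^2+\sigma^2|\alpha|^2\Big\}.
\]
Choose $\alpha_\mu=\langle g,z_\mu\rangle$ with $g=((1+\sigma^2)I+P'\Sigma)^{-1}u$. The sum has mean $P'\Sigma g$ and total variance at most $P'g^\top\Sigma g$. Hence
\[
\E\,u^\top C_{D'}u\le|u-P'\Sigma g|^2+(1+\sigma^2)P'g^\top\Sigma g=(1+\sigma^2)\,u^\top g .
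\]
This gives the first of the following bounds, and operator convexity of the inverse gives the second:
\[
\E\,C_{D'}\preceq\Big(I+\frac{P'\Sigma}{1+\sigma^2}\Big)^{-1},\qquad
\E\,C_D\succeq\Big(I+\frac{P\Sigma}{\sigma^2}\Big)^{-1}.
\]
The two right-hand sides are functions of $\Sigma$. Their ratio increases with the eigenvalue of $\Sigma$, which is at most $1$. Therefore
\begin{equation}
\frac{\eps'_R}{\eps_R}\le(1+\sigma^{-2})\,\frac{\sigma^2+P}{\sigma^2+P'+1}\le e^\ell\,\frac P{P'+1}.
\end{equation}

Put $s=\ell+5$, $P'=\lfloor P/s\rfloor$ and $t=\log s$. Then $\log(\eps'_R/\eps_R)$ is at most $\ell+\log s$, and it is also at most $\log(1/\eps_R)$. It follows that
\[
\frac1{1-\eps_R}\log\frac{\eps'_R}{\eps_R}
=\log\frac{\eps'_R}{\eps_R}+\frac{\eps_R}{1-\eps_R}\log\frac{\eps'_R}{\eps_R}
\le\ell+\log s+\psi(\eps_R)\le\ell+\log s+1 .
\]
Substitute this in Eq.~\eqref{eq:entropy}, together with $\sigma^2T/P\le E_q$ and $T/(P-P')\le s/(s-1)$. The result is
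\[
E_p\le\frac{s^2}{(s-1)^2}\,F\,E_q,\qquad F=\ell+2\log s+1 .
\]
Since $2\log s\le(s+11)/4$, we have $F\le\frac54(s-1)$. As $s\ge5$,
\[
\frac{s^2}{(s-1)^2}F=F+\frac{2s-1}{(s-1)^2}F\le F+\frac54\cdot\frac94<F+3 ,
\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:block}}
\label{app:block}

The error of a target in one block can spread over all the others. To keep their dimension out of the bound we use the function $\varphi(y)=e^y-1-y$, as in \citet{hsu}. Work in a finite model with $\sigma>0$ and $\sum_Ra_R\le1$, and drop the subscript $R$ from $a,N,\eps,\Pi$.

Let $B=C_D\Pi C_D$. Averaging the error $\langle C_D\theta,z\rangle^2$ over the target gives $a\MSE_p(R)=\E\tr\Sigma B$. We have $0\preceq B\preceq I$. Moreover $C_D^2\preceq C_D$ and $C_DSC_D\preceq\sigma^2C_D$, so
\begin{equation}
\E\tr B\le N\eps,\qquad \E\tr SB\le\sigma^2N\eps .
\label{eq:Bfacts}
\end{equation}
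If $\eps>1/2$, the theorem follows from $\tr\Sigma B\le1$. Assume from now on that $\eps\le1/2$.

Let $Y=P(1-e^{-1})\Sigma-S$. Eq.~\eqref{eq:tropp} with $X=zz^\top$, $t=1$ and $H=0$ gives $\E\tr e^Y\le\tr I$. Thus
\[
\E\tr\varphi(Y)\le-\E\tr Y\le P/e .
\]
For $c>0$ and $\beta\in[0,1]$, the function $\beta y-c\varphi(y)$ is largest at $y=\log(1+\beta/c)$. Since $\varphi\ge0$, we get $\beta y\le c\varphi(y)+\beta\log(1+1/c)$ for all $y$. Apply this to the diagonal entries of $B$ in an eigenbasis of $Y$:
\[
\tr BY\le c\tr\varphi(Y)+\log(1+1/c)\tr B .
\]
Take $c=N\eps/P$, average, and use Eq.~\eqref{eq:Bfacts}:
\[
(1-e^{-1})\,a\MSE_p(R)\le\eps\,\frac NP\Big[\sigma^2+\frac1e+\log\Big(1+\frac P{N\eps}\Big)\Big].
\]
Eq.~\eqref{eq:train} gives $\sigma^2N/P\le a\eps/(1-\eps)\le1$, and Eq.~\eqref{eq:budget} gives $N/P\le2$. The function $r\mapsto r\log(1+1/(r\eps))$ is increasing, and $1+1/(2\eps)\le1/\eps$. The right-hand side is therefore at most
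\[
\eps\,\big[1+2/e+2\log(1/\eps)\big]\le2\eps\log(e/\eps).
\]
Since $2/(1-e^{-1})<4$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:ridge}. For the lower bounds take the linear kernel on $\mathbb S^{d-1}$, so that $z(x)=x$ and $E_q=\E\tr C_D/d$. Split $\mathbb R^d=\mathbb R^m\oplus\mathbb R^r$. Below, $e_J$ is a uniformly random basis vector of $\mathbb R^m$, and $u$ is an independent uniform unit vector in $\mathbb R^r$.

\paragraph{Zero ridge.}
Fix $b>0$ and let $m\to\infty$, with $P=\lfloor bm\rfloor$ and $d=\lceil(b+e^{-b})m\rceil$. Then $r=d-m\to\infty$, because $b+e^{-b}>1$. Let $p$ be the law of
\[
x=\sqrt{1-1/m}\;e_J+\sqrt{1/m}\;u .
\]
Let $U$ be the number of values of $J$ that do not occur in $D$. Its mean is $m(1-1/m)^P$, and its variance is at most $P$ by the Efron--Stein inequality. Hence $U/m\to e^{-b}$ in mean square.

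If a test point has an unseen index, then $e_J$ is orthogonal to the data, and $v_D(x)\ge1-1/m$. Thus $\liminf E_p\ge e^{-b}$.

To find $E_q$ we compute the rank of the data. The first samples of the visited clusters are $m-U$ vectors that are independent modulo $\mathbb R^r$. From each later sample subtract the first sample of its cluster. Given all indices and the earlier samples, this difference is uniform on a sphere in $\mathbb R^r$, so it almost surely avoids any given proper subspace of $\mathbb R^r$. The rank is therefore
\[
m-U+\min(r,\,P-m+U)=\min(d-U,\,P).
\]
Consequently $\tr C_D=\max(U,d-P)$, and
\[
E_q\to\frac{e^{-b}}{b+e^{-b}}=\frac1{1+be^b}.
\]

Given $\eps$, let $b$ solve $1+be^b=1/\eps$. Running the construction with parameters slightly larger than $b$ shows that
\[
\Psi(\eps)\ge e^{-b}=\frac{\eps}{1-\eps}\,b .
\]
Finally, $L=b+\log(b+e^{-b})$. This gives $b\le L$, and then $b\ge L-\log(1+L)$, which proves Eq.~\eqref{eq:sharp1}.

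\paragraph{Positive ridge.}
Fix $\sigma$ with $\ell\ge15$, and set $\delta=1/\ell$ and $b=\ell-4\log\ell>0$. Let $P\to\infty$, with $m=\lfloor\delta P/b\rfloor$ and $r=\lfloor(1-2\delta)P\rfloor$. Take $x=e_J$ with probability $\delta$, and $x=u$ otherwise. Then $C_D$ is block diagonal with respect to $\mathbb R^m\oplus\mathbb R^r$.

On $\mathbb R^m$ it is diagonal, with entries $\sigma^2/(\sigma^2+n_j)$, where $n_j$ counts the occurrences of $e_j$. Each count converges in law to a Poisson variable of mean $b$. The common mean of these entries therefore converges to some $\gamma\ge e^{-b}$, and $\liminf E_p\ge\delta\gamma$.

Write the $n$ samples in $\mathbb R^r$ as $g_\mu/|g_\mu|$, with $g_\mu$ standard Gaussian. With probability tending to one, $|n-(1-\delta)P|\le P^{2/3}$ and $\max_\mu|g_\mu|^2\le P$. On this event the trace of $C_D$ on $\mathbb R^r$ is at most
\[
\sigma^2P\,\tr\Big(\sum_\mu g_\mu g_\mu^\top\Big)^{-1}.
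\]
Given $n$ in this range, the inverse Wishart trace has mean $r/(n-r-1)\le(1+o(1))/\delta$. The complementary event contributes $o(P)$ to the expected trace, since $C_D\preceq I$. Using $d\ge r$, we obtain
\[
\limsup E_q\le\frac{\delta\gamma/b+\sigma^2/\delta}{1-2\delta},
\qquad\text{and so}\qquad
A(\sigma)\ge\frac{(1-2\delta)\,b}{1+b\,\sigma^2e^b/\delta^2}.
\]
Our choice of parameters gives $\sigma^2e^b/\delta^2=(1+\sigma^2)/\ell^2\le2/\ell^2$. Since $b\le\ell$,
\[
A(\sigma)\ge b\,\frac{1-2/\ell}{1+2/\ell}\ge b\Big(1-\frac4\ell\Big)\ge b-4 ,
\]
which proves Eq.~\eqref{eq:sharp2}. \qed

\end{document}
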